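# ATTAINMENT OF LOCAL INFIMUM VALUES FOR POLYNOMIAL MINIMISATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

We ask when the local infimum values of Aussel and Chou are just the values at local minimisers. Let $f$ be a polynomial bounded below on a finite union $C$ of convex polyhedra. Suppose that its second derivative in the direction of any half-line of $C$ is an affine function, as is the case for every cubic. We prove that all local infimum values are attained, that $f$ has only finitely many limits along feasible stationary sequences, and that a one-sided Łojasiewicz inequality holds uniformly on $C$. Hence sequences satisfying a standard descent condition converge without being assumed bounded. For quartics on polyhedra, in contrast, the local infimum values can form any finite union of points and intervals with a least element.

## 1. INTRODUCTION

Let $f$ be a polynomial on $\mathbb R^n$ and $C$ a closed set for which
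$$m=\inf_{x\in C}f(x)$$
is finite. To describe the behaviour of stationary sequences without convexity or compactness, Aussel and Chou [4] introduced the set $\Lambda$ of *local infimum values*. These are the infima of $f$ over open portions of $C$ which do not decrease when the portion is enlarged by some fixed distance. The value at a local minimiser belongs to $\Lambda$, but the notion is designed to include values approached only at infinity. For which polynomial problems does it really produce new values, and what can $\Lambda$ then be?

Attainment of the least element $m$ of $\Lambda$ has a long history. On a polyhedron it was proved for quadratics by Frank and Wolfe [8] and for cubics by Andronov, Belousov and Shironin [2] (see Klatte [11]). It also holds for convex polynomial programs [5] and, by a recent theorem of Lee, Li and Pham [14], for a quadratic objective under linear constraints and one convex polynomial constraint. These results do not apply to the other elements of $\Lambda$, since the open sets in the definition are arbitrary. In fact we shall see that the last two have no local version.

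For quadratics on polyhedra, the error bound of Luo and Tseng [16] shows that feasible stationary sequences approach the set of critical points. This is already false for cubics. For a general polynomial on $\mathbb R^n$, Kurdyka, Orro and Simon [13] proved that $f(x_k)$ has finitely many possible limits when $(1+\|x_k\|)\|\nabla f(x_k)\|\to0$. If only $\nabla f(x_k)\to0$, the limits may fill an interval. They are studied by Hà and Hoàng [9], whose "sequences of the first type" occur at every unattained local infimum value. Finally, the convergence theorems for descent methods of Absil, Mahony and Andrews [1] and of Attouch, Bolte and Svaiter [3] leave open the possibility that the iterates go to infinity.

We work with polynomials bounded below on a finite union of polyhedra. In Section 2 we introduce those which are *cubic at infinity* and prove a monotonicity property for them. The class contains all cubics, and also polynomials of arbitrary degree. In Section 3 we prove that their local infimum values are all attained (Theorem 3.2), which contains the theorem of [2]. We show that no weaker restriction on the degrees in the bounded and unbounded variables suffices (Proposition 3.3), and we determine the possible sets $\Lambda$ in every degree $d\ge2$ (Theorem 3.4). In Section 4, again for polynomials which are cubic at infinity, we prove a one-sided Łojasiewicz inequality on the whole constraint set (Theorem 4.1). It yields a Sard theorem for feasible stationary sequences and the convergence of all descent sequences (Theorem 4.4).

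## 2. POLYNOMIALS WHICH ARE CUBIC AT INFINITY

The norm $\|\cdot\|$ is Euclidean, $B_\delta(A)=\{x:d(x,A)<\delta\}$, and $L(\lambda)=\{x:f(x)\le\lambda\}$. The derivative in the direction $v$ is written $\partial_v$. The letter $K$ denotes positive constants which may change from line to line.

A *polyhedron* is a nonempty intersection of finitely many closed half-spaces, and a *polytope* is a bounded polyhedron. Every polyhedron $P$ is the sum of a polytope and of its recession cone $P_\infty$. Except in Lemma 3.1 and Proposition 3.5, $C$ is a nonempty finite union of polyhedra, not necessarily convex.

**DEFINITION 2.1:** A polynomial $f$ is *cubic at infinity* on $C$ if $\partial_v^2f$ is an affine function on $\mathbb R^n$ whenever $C$ contains a half-line with direction $v$.

Every polynomial of degree at most three has this property. More generally, suppose that the variables are split as $(x,y)$ and that $y$ is bounded on $C$. Then
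$$f(x,y)=c(x,y)+\langle a(y),x\rangle+b(y)\tag{1}$$
is cubic at infinity if $\deg c\le3$, whatever the degrees of the polynomials $a$ and $b$. The property passes to directional derivatives of $f$ and to polyhedra contained in $C$.

**THEOREM 2.2.** *Let $f$ be cubic at infinity and bounded below on $C$. Then $C$ is a finite union of sets*
$$E=Q+\mathbb R_+v_1+\dots+\mathbb R_+v_r\qquad(r\ge0),$$
*where $Q$ is a polytope and $\partial_{v_i}f\ge0$ on $E$ for every $i$. In particular,*
$$f\Big(x+\sum_it_iv_i\Big)\ge f(x)\qquad\text{for all }x\in E\text{ and }t_i\ge0.\tag{2}$$

We call these sets *monotone pieces*. As in the classical proofs of Frank–Wolfe theorems (see [11]), we shall move along a recession direction to a face of lower dimension. To obtain monotonicity in all the directions $v_i$ at once, we carry the derivatives of $f$ through the induction. The following lemma makes this possible.

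**LEMMA 2.3.** *Let $f$ be cubic at infinity and bounded below on a polyhedron $P$, and let $v\in P_\infty$. There is $M\ge1$ such that*
$$\partial_vf(z+tv)\ge0\quad\text{and}\quad\partial_v^2f(z+tv)\ge0$$
*whenever $z\in P$ and $t\ge M(1+\|z\|)$.*

PROOF: Put $q=\partial_vf$, $\ell=\partial_v^2f$ and $\kappa=\partial_v^3f$. Then $\ell$ is affine, $\kappa$ is constant, and
$$f(z+tv)=f(z)+tq(z)+\tfrac12t^2\ell(z)+\tfrac16t^3\kappa.\tag{3}$$
Since $f$ is bounded below on $P$, we have $\kappa\ge0$.

For $w\in P_\infty$, the function $\partial_w^2q=\partial_v\partial_w^2f$ is a constant $B(w)$. Hence
$$q(y+w)=q(y)+\langle\nabla q(y),w\rangle+\tfrac12B(w),\qquad y\in\mathbb R^n.\tag{4}$$
Differentiation in $y$ gives $\nabla q(y+w)=\nabla q(y)+\nabla^2q(y)w$. Every $z\in P$ has the form $y+w$ with $y$ in a fixed polytope, so
$$\|\nabla q(z)\|\le K(1+\|z\|),\qquad z\in P.\tag{5}$$

CASE 1. $\kappa>0$. On $P$ we have $|\ell(z)|\le K(1+\|z\|)$ and, by (5), $|q(z)|\le K(1+\|z\|)^2$. The conclusion follows from
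$$q(z+tv)=q(z)+t\ell(z)+\tfrac12t^2\kappa,\qquad \ell(z+tv)=\ell(z)+t\kappa.$$

CASE 2. $\kappa=0$. By (3), $\ell\ge0$ on $P$. Let $\ell_0\ge0$ be the minimum of $\ell$ on $P$ and $F$ the face on which it is attained. We claim that
$$q(z)\ge-K\ell_0(1+\|z\|),\qquad z\in F.\tag{6}$$
If $\ell_0=0$, this is immediate from (3). Suppose that $\ell_0>0$, and take $z\in F$ and $w\in F_\infty$. If $B(w)<0$, then $q(z+\tau w)\sim B(w)\tau^2/2$ as $\tau\to+\infty$. Thus $t=-q(z+\tau w)/\ell_0$ is positive for large $\tau$, and (3) gives
$$f(z+\tau w+tv)=f(z+\tau w)-\frac{q(z+\tau w)^2}{2\ell_0}.$$
The first term on the right has degree at most three in $\tau$, so the right side tends to $-\infty$. This is impossible, and therefore $B\ge0$ on $F_\infty$. Writing $F$ as the sum of a polytope and $F_\infty$, we obtain (6) from (4).

Now let $z\in P$. Hoffman's error bound for linear inequalities [10] gives $z'\in F$ with $\|z-z'\|\le K(\ell(z)-\ell_0)$. In particular $\|z'\|\le K(1+\|z\|)$. Using (6) at $z'$ and (5) on the segment $[z,z']$, we find $M\ge1$, independent of $z$, such that
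$$q(z)\ge-M(1+\|z\|)\big(\ell_0+(\ell(z)-\ell_0)\big)=-M(1+\|z\|)\ell(z).$$
For $t\ge M(1+\|z\|)$ it follows that $q(z+tv)=q(z)+t\ell(z)\ge0$. Also $\ell(z+tv)=\ell(z)\ge0$. $\square$

PROOF OF THEOREM 2.2: It suffices to treat one polyhedron $P$. We prove the following by induction on $\dim P$: if $\mathcal G$ is a finite family of polynomials, each cubic at infinity and bounded below on $P$, then $P$ is a finite union of pieces which are monotone for all $g\in\mathcal G$, with the same vectors $v_i$. This is trivial if $P$ is bounded, so suppose that it is not.

For each unit vector $v\in P_\infty$, choose $M$ in Lemma 2.3 valid for all $g\in\mathcal G$. With $\|z\|_1=\sum|z_i|\ge\|z\|$, set
$$P_v=\{z+tv:\ z\in P,\ t\ge M(1+\|z\|_1)\}.$$
This is a polyhedron, being a linear image of one. It satisfies $P_v+\mathbb R_+v=P_v\subset P$, and $\partial_vg$ and $\partial_v^2g$ are nonnegative on it for all $g\in\mathcal G$.

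CLAIM. Finitely many of the sets $P_v$ cover $P$ outside a bounded set.

Let $x_k\in P$ satisfy $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to v$. Choose $\epsilon>0$ with $1-\epsilon>M\epsilon\|v\|_1$, and put
$$t_k=(1-\epsilon)\|x_k\|,\qquad z_k=x_k-t_kv.$$
Then $z_k/\|x_k\|\to\epsilon v$, so $t_k\ge M(1+\|z_k\|_1)$ for large $k$. Consider an inequality $\langle a,x\rangle\le b$ defining $P$. If $\langle a,v\rangle=0$, then $z_k$ satisfies it. Otherwise $\langle a,v\rangle<0$ and $\langle a,z_k\rangle\to-\infty$. Hence $z_k\in P$ and $x_k\in P_v$ for large $k$.

It follows that there is $\rho_v>0$ such that $P_v$ contains every $x\in P$ with $\|x\|>1/\rho_v$ and $x/\|x\|\in B_{\rho_v}(v)$. Finitely many of these balls cover the unit vectors of $P_\infty$. Since every limiting direction of $P$ at infinity lies in $P_\infty$, the claim follows.

The bounded remainder lies in a polytope $P\cap[-R,R]^n$, which is a monotone piece. It remains to decompose each $P_v$. Since $M\ge1$, we have $\langle v,\cdot\rangle\ge0$ on $P_v$. Starting at any point of $P_v$ and moving in the direction $-v$, one therefore reaches its relative boundary. Thus $P_v$ is the union of the sets $F+\mathbb R_+v$, where $F$ runs over its proper faces.

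For such a face, $\dim F<\dim P$. The polynomials $g$, $\partial_vg$ and $\partial_v^2g$, for $g\in\mathcal G$, are cubic at infinity and bounded below on $F$. By induction, $F$ is a finite union of pieces $E=Q+\sum_i\mathbb R_+v_i$ which are monotone for all of them. For $z\in E$ and $t\ge0$,
$$\partial_{v_i}g(z+tv)=\partial_{v_i}g(z)+t\,\partial_{v_i}\partial_vg(z)+\tfrac12t^2\,\partial_{v_i}\partial_v^2g(z)\ge0.$$
Moreover $\partial_vg\ge0$ on $E+\mathbb R_+v\subset P_v$. Hence $E+\mathbb R_+v$ is a monotone piece for every $g\in\mathcal G$. $\square$

## 3. LOCAL INFIMUM VALUES

As in [4, Definition 2.1], a real number $\lambda$ belongs to $\Lambda=\Lambda(f,C)$ when
$$\lambda=\inf_{U\cap C}f=\inf_{B_\delta(U)\cap C}f\tag{7}$$
for some open set $U$ and some $\delta>0$. We call $\lambda$ *attained* if it is the value of $f$ at a local minimiser on $C$.

**LEMMA 3.1.** *For any nonempty set $C$, we have $\lambda\in\Lambda$ if and only if there are $\delta>0$ and points $x_k\in C$ such that $f(x_k)\to\lambda$ and $f\ge\lambda$ on every $B_\delta(x_k)\cap C$.*

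PROOF: Given (7), take a minimising sequence in $U\cap C$. Conversely, (7) holds with $U=\bigcup_kB_{\delta/2}(x_k)$ and with $\delta/2$ in place of $\delta$. $\square$

Thus $\Lambda$ is unchanged by an affine isomorphism of the constraint set. For semialgebraic $C$, the Tarski–Seidenberg theorem [6] also shows that $\Lambda$ is semialgebraic, that is, a finite union of points and intervals.

**THEOREM 3.2.** *Let $f$ be cubic at infinity and bounded below on a finite union $C$ of polyhedra.*

(i) *If $x_k\in C$ and $f(x_k)\to\lambda\in\mathbb R$, then $L(\lambda)\cap C\ne\emptyset$ and $d(x_k,L(\lambda)\cap C)\to0$.*

(ii) *Every $\lambda\in\Lambda$ is attained. More precisely, if (7) holds, the distance from any minimising sequence in $U\cap C$ to the set of local minimisers with value $\lambda$ tends to $0$.*

(iii) *$\Lambda$ is finite.*

PROOF: (i) It is enough to prove the assertion for a subsequence of any such sequence. By Theorem 2.2 we may suppose that all the $x_k$ lie in one monotone piece $E$, say
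$$x_k=y_k+\sum_it_{k,i}v_i,\qquad y_k\in Q,\quad t_{k,i}\ge0.$$
We may also suppose that $(y_k)_k$ converges and that each $(t_{k,i})_k$ converges in $[0,+\infty]$. Let $I$ be the set of indices with infinite limit, and put
$$p_k=\sum_{i\in I}t_{k,i}v_i,\qquad w_k=x_k-p_k.$$
Then $w_k\in E$ and $w_k\to w\in E$.

Fix $j$. For large $k$ we have $t_{k,i}\ge t_{j,i}$ for all $i\in I$, so (2) gives $f(w_k+p_j)\le f(x_k)$. Letting $k\to\infty$, we get $w+p_j\in L(\lambda)\cap C$. The distance from this point to $x_j$ is $\|w_j-w\|$, which tends to $0$.

(ii) Let $x_k\in U\cap C$ and $f(x_k)\to\lambda$. By (i) there are $\bar x_k\in L(\lambda)\cap C$ with $\|x_k-\bar x_k\|\to0$. For large $k$, the point $\bar x_k$ lies in the open set $B_\delta(U)$, and $f\ge\lambda$ on $B_\delta(U)\cap C$. So $\bar x_k$ is a local minimiser with value $\lambda$.

(iii) By (ii), each element of $\Lambda$ is the minimum of $f$ on the intersection of $C$ with a ball of rational centre and radius. Thus $\Lambda$ is countable. Being semialgebraic, it is finite. $\square$

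REMARK 3.2.1. Although the conclusion is local, the global lower bound is needed. Take $f=xz^2-2yz$ on $\mathbb R^3$, whose only critical value is $0$. For $x>0$ we have $f\ge-y^2/x$. If $\lambda<-c^2<0$, then $f=-c^2$ at $(k^2,ck,c/k)$, and $f\ge\lambda$ on the unit ball about this point for large $k$. By Lemma 3.1, every negative number is a local infimum value.

The next two constructions use the fact that, for large $x$, a bound on $xz-y$ almost fixes $z$ on a unit ball. Let $x>1$, $z\in\mathbb R^N$ and $y=xz$. Suppose that $|x'-x|\le1$, $\|y'-y\|\le1$ and $\|x'z'-y'\|\le b$. From
$$x'(z'-z)=(x'z'-y')+(y'-y)-(x'-x)z$$
we obtain
$$\|z'-z\|\le\frac{b+1+\|z\|}{x-1}.\tag{8}$$

Let $D\subset\{0,1,2,\dots\}^2$ be a lower set for the componentwise order. Say that $(f,C)$ has *type $D$* if the variables can be split into two groups, the second bounded on $C$, so that the pair of degrees of each monomial of $f$ in the two groups belongs to $D$.

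**PROPOSITION 3.3.** *The following are equivalent.*

(a) *$D$ contains none of $(2,2)$, $(3,1)$, $(4,0)$.*

(b) *For every pair of type $D$ with $f$ bounded below on $C$, all local infimum values are attained.*

(c) *For every such pair, $\Lambda$ is finite.*

PROOF: Under (a), each $(i,j)\in D$ satisfies $i\le1$ or $i+j\le3$. So $f$ has the form (1), and Theorem 3.2 gives (b) and (c).

For the converses, consider $f=z+(xz-y)^2$ on $\mathbb R^2\times[0,1]$. A local minimiser must satisfy $y=xz$ and then $z=0$, so only the value $0$ is attained. Let $0\le\lambda<\lambda'<1$. At $p=(x,\lambda'x,\lambda')$ we have $f(p)=\lambda'$. A feasible point of $B_1(p)$ with value less than $\lambda$ would satisfy $z'<\lambda$ and $|x'z'-y'|\le1$. For large $x$ this contradicts (8). Hence $[0,1[\,\subset\Lambda$.

This problem is affinely isomorphic to the minimisation of
$$z_1+x^2z_1z_2-2xyz_1+y^2\qquad\text{subject to}\quad0\le z_1=z_2\le1.$$
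Take $\{z_1,z_2\}$, $\{z_2\}$ or the empty set as the second group of variables. All pairs of degrees are then at most $(2,2)$, $(3,1)$ or $(4,0)$ respectively. So (b) and (c) both fail if (a) does. $\square$

We can now describe all the sets of local infimum values.

**THEOREM 3.4.** *Let $\mathcal S_d$ be the family of sets $\Lambda(f,C)$, where $C$ is a polyhedron of any dimension and $f$ is a polynomial of degree at most $d$, bounded below on $C$.*

(i) *For $d=2,3$, the members of $\mathcal S_d$ are exactly the nonempty finite subsets of $\mathbb R$.*

(ii) *For $d\ge4$, they are exactly the finite unions of points and intervals which have a least element.*

PROOF: Necessity follows from Theorem 3.2, from the semialgebraicity of $\Lambda$ and from $m=\min\Lambda$.

Let $S$ be a set as in (ii). We may suppose that $\min S=0$ and $S\ne\{0\}$. Write $S\setminus\{0\}=I_1\cup\dots\cup I_N$, where each $I_j$ is a point or an interval missing at most one point of its closure. There is then an affine function $\ell_j$, nonnegative on $\overline{I_j}$, such that
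$$I_j=\{z\in\overline{I_j}:\ell_j(z)>0\}.$$
Whenever an interval has a greatest element, we add that point to the list as a further set $I_j$. Thus each $\lambda\in S\setminus\{0\}$ belongs to some $I_j$ which either equals $\{\lambda\}$ or contains $[\lambda,\lambda+\eta]$ for some $\eta>0$.

For $z\in\overline{I_j}$ and $t\in[0,1]$, put $\phi_j(z,t)=tz+t(1-t)(z+\ell_j(z))$. This function is concave in $t$, and
$$\phi_j(z,t)\ge tz\ge0,\qquad \phi_j(z,t)-z=(1-t)\big(t(z+\ell_j(z))-z\big).\tag{9}$$
Let $\Delta=\{u\in\mathbb R_+^N:\sum_ju_j\le1\}$, with vertices $0,e_1,\dots,e_N$. Define
$$C=\mathbb R\times\mathbb R^N\times\prod_j\overline{I_j}\times\Delta,\qquad f(x,y,z,u)=\sum_j\phi_j(z_j,u_j)+\|xz-y\|^2.$$
Then $\deg f\le4$ and $m=0$. We show that $\Lambda=S$.

STEP 1. $S\subset\Lambda$. Let $\lambda\in S\setminus\{0\}$. Choose $I_j\supset J=[\lambda,\lambda+\eta]$ as above, with $\eta=0$ only if $I_j=\{\lambda\}$. Since $\ell_j>0$ on $J$, (9) gives $\delta\in\,]0,1[$ such that $\phi_j(z,t)\ge z$ on $J\times[1-\delta,1]$.

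Let $\lambda'$ be an interior point of $J$, or $\lambda'=\lambda$ if $\eta=0$. Choose $z\in\prod_i\overline{I_i}$ with $z_j=\lambda'$ and put $p=(x,xz,z,e_j)$, so that $f(p)=\lambda'$. Suppose that $p'=(x',y',z',u')\in B_\delta(p)\cap C$ and $f(p')<\lambda$. Then $\|x'z'-y'\|\le\sqrt\lambda$. If $x$ is large enough, (8) forces $z_j'\in J$; when $\eta=0$ this holds automatically. But then
$$f(p')\ge\phi_j(z_j',u_j')\ge z_j'\ge\lambda,$$
a contradiction. Since $\delta$ does not depend on $\lambda'$, Lemma 3.1 gives $\lambda\in\Lambda$.

STEP 2. $\Lambda\subset S$. Let $\lambda\in\Lambda$ be positive, and take $\delta$ and $p_k=(x_k,y_k,z_k,u_k)$ as in Lemma 3.1. Put $b_k=\|x_kz_k-y_k\|$. Moving $y_k$ towards $x_kz_k$ by $\min(b_k,\delta/2)$ lowers $f$ by at least $\min(b_k,\delta/2)^2$. Hence $b_k\to0$.

After passing to a subsequence, $u_k\to\bar u$, and there is a set $A$ of indices such that $z_{k,j}\to\bar z_j\in\overline{I_j}$ for $j\in A$ and $z_{k,j}\to+\infty$ otherwise. By (9), $\bar u$ lies in the face $\Delta_A=\{u\in\Delta:u_j=0\text{ for }j\notin A\}$. On this face put
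$$g(u)=\sum_{j\in A}\phi_j(\bar z_j,u_j).$$
The omitted terms of $f$ are nonnegative, so $g(\bar u)\le\lambda$. If $u\in\Delta_A\cap B_\delta(\bar u)$, we may replace $u_k$ by $u$ in $p_k$ and pass to the limit, which gives $g(u)\ge\lambda$. Thus $\bar u$ is a local minimiser of $g$ on $\Delta_A$, with value $\lambda$.

Choose $j\in A$ with $\phi_j(\bar z_j,\bar u_j)>0$. Then $\bar u_j>0$ and $\phi_j(\bar z_j,\cdot)$ is strictly concave. If $\bar u_j<1$, then $\bar u$ is interior to the segment of $\Delta_A$ joining $e_j$ to $(\bar u-\bar u_je_j)/(1-\bar u_j)$. This is impossible, since $g$ is strictly concave on that segment. Therefore $\bar u=e_j$ and $\lambda=\bar z_j$.

If $\ell_j(\lambda)=0$, then (9) gives $g(te_j)=\lambda-(1-t)^2\lambda$, again contradicting local minimality. So $\lambda\in I_j\subset S$, and (ii) is proved.

When $S$ is finite, $z$ is constant on $C$. Substituting its value makes $f$ quadratic, which proves (i). $\square$

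We end this section by showing that the attainment theorems of [5] and [14] do not extend to local infimum values. The construction is modelled on an example of Shironin concerning convex polynomial systems (see [5, 15]).

**PROPOSITION 3.5.** *There is a convex polynomial $h$ on $\mathbb R^3$ such that the linear function $f=z$ on*
$$C=\{(a,b,z,t):z\ge0,\ h(a,b,z)\le t\}$$
*has $\Lambda=[0,+\infty[$. Only the value $0$ is attained.*

PROOF: Put $\rho=a^4+b^6+z^{12}$, $\psi=a^6b^6(bz-a)^2$ and $h=M\rho^3+\psi$. Since $h(R^3a,R^2b,Rz)=R^{36}h(a,b,z)$, convexity follows if the Hessian is positive semidefinite on the compact set $\{\rho=1\}$.

At a point of this set, take a direction $(\alpha,\beta,\zeta)$ and write $A=a\alpha$, $B=b^2\beta$, $Z=a^3b^4\zeta$. The second derivative of $\rho^3$ in this direction is at least $A^2+B^2$. We have $\psi_{zz}=2a^6b^8$. The polynomials $\psi_{za},\psi_{zb}$ are divisible by $a^5b^6$, and $\psi_{aa},\psi_{ab},\psi_{bb}$ are divisible by $a^4b^4$. Hence the second derivative of $\psi$ is at least
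$$2Z^2-K|Z|(|A|+|B|)-K(A^2+B^2)\ge-K'(A^2+B^2).$$
So $h$ is convex for $M\ge K'$. All local minimisers are then global, with value $0$.

Let $\lambda'>\lambda\ge0$. At $(R^3,R^2,\lambda')$, as $R\to+\infty$, we have $h_z\sim-2R^{35}$ and $h_a,h_b=O(R^{34})$. By the gradient inequality, every point of $C$ within distance $1$ of the corresponding point of the graph of $h$ satisfies $z\ge\lambda'-K/R$. This exceeds $\lambda$ for large $R$, so $\lambda\in\Lambda$ by Lemma 3.1. $\square$

## 4. STATIONARY AND DESCENT SEQUENCES

The $\varepsilon$-normal cone of [4] is
$$N_C^\varepsilon(x)=\{x^*:\langle x^*,c-x\rangle\le0\text{ for all }c\in B_\varepsilon(x)\cap C\}.$$
A sequence is *stationary* if $d(x_k,C)\to0$ and $d(0,\nabla f(x_k)+N_C^\varepsilon(x_k))\to0$ for some fixed $\varepsilon>0$. It is *feasible* if it lies in $C$, and *locally minimising* if every real cluster value of $(f(x_k))_k$ lies in $\overline\Lambda$. We call $x\in C$ *critical* if $-\nabla f(x)\in N_C^\varepsilon(x)$ for some $\varepsilon>0$.

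For $x\in C$ we use the slope
$$s(x)=\limsup_{y\to x,\ y\in C\setminus\{x\}}\frac{(f(x)-f(y))^+}{\|x-y\|},$$
with $s(x)=0$ at isolated points. It is a semialgebraic function. A first-order expansion of $f$ gives, for every $\varepsilon>0$,
$$s(x)\le d(0,\nabla f(x)+N_C^\varepsilon(x)).\tag{10}$$

On bounded sets, the following is the classical Łojasiewicz inequality. Here no bound on $x$ is required.

**THEOREM 4.1.** *Let $f$ be cubic at infinity and bounded below on a finite union $C$ of polyhedra. For every $\lambda\in\mathbb R$ there are $\eta\in\,]0,1]$ and $\theta\in[1/2,1[$ such that*
$$s(x)\ge(f(x)-\lambda)^\theta\qquad\text{for all }x\in C\text{ with }\lambda<f(x)<\lambda+\eta.\tag{11}$$

We follow Kurdyka's idea [12] of selecting a curve on which the slope is almost least. Our curve may have infinite length, and monotonicity will allow us to discard its unbounded part.

We use three standard facts of semialgebraic geometry (see [6]). A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of $r>0$ is continuous and monotone near $0$. If it is also bounded, it is given near $0$ by a convergent power series in $r^{1/N}$, for some integer $N\ge1$.

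PROOF: The set $f(C)$ is a finite union of points and intervals. For small $\eta$, it therefore either misses $]\lambda,\lambda+\eta[$, in which case there is nothing to prove, or contains it. In the second case put
$$\mu(r)=\inf\{s(x):x\in C,\ f(x)=\lambda+r\},\qquad0<r<\eta.$$
Select a semialgebraic curve $x(r)\in C$ with
$$f(x(r))=\lambda+r,\qquad s(x(r))\le\mu(r)+r.$$
After decreasing $\eta$, the curve lies in one monotone piece $E$. A further selection gives
$$x(r)=y(r)+\sum_it_i(r)v_i$$
with semialgebraic functions $y(r)\in Q$ and $t_i(r)\ge0$.

Let $I$ be the set of indices for which $t_i(r)\to+\infty$ as $r\searrow0$, and put
$$p(r)=\sum_{i\in I}t_i(r)v_i,\qquad w(r)=x(r)-p(r)\in E.$$
Decreasing $\eta$ again, we may suppose that $t_i$ is decreasing for $i\in I$ and that $w$ is bounded. By the power series expansion, we may also suppose that $w$ is differentiable and that $\|w'(r)\|\le Kr^{1/N-1}$ for some $N\ge1$.

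Let $0<r'<r<\eta$. The point $w(r')+p(r)$ belongs to $E$. Since $t_i(r')\ge t_i(r)$ for $i\in I$, (2) gives
$$f(w(r')+p(r))\le f(x(r'))=f(x(r))-(r-r').$$
This point is at distance $\|w(r')-w(r)\|$ from $x(r)$. Letting $r'\nearrow r$, we obtain
$$s(x(r))\ge K^{-1}r^{1-1/N}.$$
Hence $\mu(r)\ge K^{-1}r^{1-1/N}-r\ge r^{1-1/(2N)}$ for small $r$. This is (11) with $\theta=1-1/(2N)$. $\square$

**COROLLARY 4.2.** *Under the hypotheses of Theorem 4.1, there is a finite set $\Sigma\subset\mathbb R$ with the following properties.*

(i) *For every feasible stationary sequence, all real cluster values of $(f(x_k))_k$ belong to $\Sigma$.*

(ii) *For every compact interval $J$ disjoint from $\Sigma$, there is $\mu>0$ such that*
$$\mu\,d(x,L(\lambda)\cap C)\le f(x)-\lambda$$
*whenever $x\in C$, $\lambda<f(x)$, and both $\lambda$ and $f(x)$ belong to $J$.*

Thus the inequality which defines the class $\mathcal F_c$ in [4] holds automatically away from finitely many levels.

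PROOF: Let $\Sigma$ be the set of real limits of $f(x_k)$ over sequences in $C$ with $s(x_k)\to0$. It is semialgebraic. By (11), for every $\lambda$ it misses some interval $]\lambda,\lambda+\eta[$. It is therefore finite, and (i) follows from (10).

For (ii), the compactness of $J$ gives $\mu>0$ with $s>\mu$ on $C\cap f^{-1}(J)$. Let $y$ minimise $(f-\lambda)^++\mu\|\cdot-x\|$ on $C$. Then
$$(f(y)-\lambda)^++\mu\|y-x\|\le f(x)-\lambda.$$
If $f(y)>\lambda$, then $f(y)\in J$ and $s(y)\le\mu$, which is impossible. So $y\in L(\lambda)\cap C$, and (ii) follows. $\square$

REMARK 4.2.1. (i) There is no analogue of (11) below the level $\lambda$. Consider Broughton's polynomial [7], $f=xz^2+z$, on $\{x\ge1\}$. Its only critical point is the global minimiser $(1,-1/2)$, so $\Lambda=\{-1/4\}$. At $(k,-1/(2k))$ we have $f=-1/(4k)$ and $\|\nabla f\|=4f^2$. This feasible stationary sequence is not locally minimising, and its values increase to $0$.

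(ii) Feasibility is needed in Corollary 4.2(i). For $f=xz^2+2yz$ on $\mathbb R_+^3$ and any $c>0$, the sequence $(k^2,ck,-c/k)$ is stationary, with constant value $-c^2$.

A descent method approaches its limiting value from above, so the one-sided inequality is enough to control it. The next definition combines conditions of the kind used in [1] and [3].

**DEFINITION 4.3:** Put $d_k=\|x_{k+1}-x_k\|$. A feasible sequence is a *descent sequence* if there is $a>0$ such that, for all $k$,
$$f(x_k)-f(x_{k+1})\ge a\,d_k\max\big\{d_k,\ \min(s(x_k),s(x_{k+1}))\big\}.\tag{12}$$

For example, in the proximal point method $x_{k+1}$ minimises $f+\|\cdot-x_k\|^2/(2t_k)$ on $C$. The decrease is at least $d_k^2/(2t_k)$, and $s(x_{k+1})\le d_k/t_k$. So (12) holds whenever the parameters $t_k>0$ are bounded above.

In the projected gradient method, $x_{k+1}$ is a nearest point of $C$ to $x_k-t_k\nabla f(x_k)$. Start from $t_k=1$ and halve $t_k$ until
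$$f(x_k)-f(x_{k+1})\ge\frac{d_k^2}{4t_k},\qquad t_k\|\nabla f(x_{k+1})-\nabla f(x_k)\|\le d_k.$$
This procedure terminates because $\nabla f$ is locally Lipschitz. The optimality condition for the projection gives $s(x_{k+1})\le2d_k/t_k$, so (12) holds with $a=1/8$.

**THEOREM 4.4.** *Let $f$ be cubic at infinity and bounded below on a finite union $C$ of polyhedra. Every descent sequence satisfies $\sum_k\|x_{k+1}-x_k\|<\infty$, and hence converges. If it is stationary, its limit is a critical point.*

PROOF: The values $f(x_k)$ decrease to some $\lambda\ge m$. Put $r_k=f(x_k)-\lambda$. If some $r_k$ vanishes, (12) shows that the sequence is eventually constant. Otherwise take $\eta$ and $\theta$ from Theorem 4.1, and let $k$ be so large that $r_k<\eta$.

If $r_{k+1}\ge r_k/2$, both slopes in (12) are at least $r_k^\theta/2$. Hence
$$d_k\le\frac2a(r_k-r_{k+1})r_k^{-\theta}.$$
If $r_{k+1}<r_k/2$, then (12), $r_k<1$ and $\theta\ge1/2$ give
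$$d_k\le\sqrt{r_k/a}\le\frac{r_k^{1-\theta}}{\sqrt a}\le\frac2{\sqrt a}(r_k-r_{k+1})r_k^{-\theta}.$$
In both cases $d_k\le K\int_{r_{k+1}}^{r_k}r^{-\theta}\,dr$. Since $\theta<1$, the series $\sum_kd_k$ converges. Let $\bar x\in C$ be the limit of $(x_k)_k$.

If the sequence is stationary, there are $x_k^*\in N_C^\varepsilon(x_k)$ with $x_k^*\to-\nabla f(\bar x)$. For each $c\in B_\varepsilon(\bar x)\cap C$, we have $\langle x_k^*,c-x_k\rangle\le0$ for large $k$. In the limit, $-\nabla f(\bar x)\in N_C^\varepsilon(\bar x)$. $\square$

REMARK 4.4.1. The theorem fails for quartics. The classical polynomial $(xy-1)^2+y^2$ on $\mathbb R^2$ has only one critical point, with value $1$. A proximal point sequence with $t_k=1$, started at $(2,1/2)$, is stationary and has values at most $1/4$. It therefore has no cluster point.

Theorems 3.2 and 4.4 reduce asymptotical well behaviour along descent sequences to a condition on critical points alone. The condition is necessary because a constant sequence at a critical point is a stationary descent sequence.

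*Let $f$ be cubic at infinity and bounded below on a finite union of polyhedra. Then every stationary descent sequence is locally minimising if and only if every critical value of $f$ is the value at a local minimiser.*
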